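\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite,enumerate}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ct}{\operatorname{ct}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sch}{\mathsf{s}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{\bf Edge statistics for singular values of products of rectangular unitarily invariant matrices under a stable rank condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the largest singular values of a product of independent rectangular complex matrices whose dimensions are all at least the input dimension $N$. Each factor is either a Ginibre matrix or a deterministic matrix times a Haar unitary matrix. We extend the depth-to-width ratio $\Delta$ to such products. Let $\kappa$ and $\omega\le\kappa$ be the maxima of $\|A\|/\Tr A$ and $\Tr A^2/(\Tr A)^2$, where $A=X^*X$ and $X$ runs over the non-Gaussian factors. If $N\to\infty$, $\Delta\to0$ and $\limsup(\kappa+\omega)/\Delta<1$, the rescaled largest singular values converge to the Airy point process. The number of factors may be bounded or may grow, no limiting spectral distribution is assumed, and the constant $1$ cannot be increased. If $\Delta\to\infty$ and $\kappa\to0$, their logarithms are asymptotically independent Gaussian variables. For products of Ginibre matrices the conditions on $\kappa$ and $\omega$ are void.
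\end{abstract}

\section{Introduction and main results}

\subsection{Introduction}

Limit theorems for products of random matrices go back to Bellman \cite{Bel54} and to Furstenberg and Kesten \cite{FK60}. There the size is fixed, the number of factors grows, and the typical fluctuations are Gaussian. The extreme eigenvalues of a single large random matrix are governed instead by the Tracy--Widom laws \cite{TW94}. The two behaviours compete when the size and the number of factors grow together.

We consider a product of independent complex random matrices
\begin{equation}\label{product}
Y_M=X_M\cdots X_1,
\end{equation}
where $X_j$ has size $N_j\times N_{j-1}$, with $N_0=N$ and $N_j\ge N$. For Ginibre factors the squared singular values are determinantal \cite{AKW13,KZ14}. This led to the Airy limit for fixed $M$ \cite{LWZ16} and to Gaussian limits for fixed $N$ \cite{ABK14}. The joint limit for square factors was found by Liu, Wang and Wang \cite{LWW23} and by Akemann, Burda and Kieburg \cite{ABK19}. For rectangular Ginibre factors the relevant parameter is the depth-to-width ratio (DWR) $\Delta_{M,N}=\sum_{j=0}^M1/N_j$, and there are three phases at the soft edge.
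\begin{itemize}
\item {\bf High DWR ($\Delta_{M,N}\to\infty$)}: the limit is Gaussian, by Gu \cite[Theorem 1.1]{Gu25}.
\item {\bf Moderate DWR ($\Delta_{M,N}\to\gamma\in(0,\infty)$)}: the limit is a critical determinantal process \cite{LWW23}.
\item {\bf Low DWR ($\Delta_{M,N}\to0$)}: the limit is the Airy point process, by Gu \cite[Theorem 1.2]{Gu25}.
\end{itemize}

The same transition occurs for truncated unitary matrices \cite{GL25}, which are again determinantal. For real Ginibre factors, Liu and Zou \cite{LZ26} recently obtained the GOE edge when $M=o(N)$, and Hanin and Paouris \cite{HP21} proved normality when $M/N$ grows sufficiently fast; see also \cite{Don25} for truncated orthogonal factors. Less is known when the factors have general singular values. Global fluctuations were described by Gorin and Sun \cite{GS22}, and local laws for two factors by Ding and Ji \cite{DJ20}. The closest result to ours is due to Ahn \cite{Ahn22}. He proved universality of the critical process for $M\asymp N$ and square unitarily invariant factors whose singular values are bounded above and below. In \cite[Section 1.3]{Ahn22} he suggested that GUE statistics should appear for $M\ll N$, and equally spaced (picket fence) statistics for $M\gg N$; see also \cite{AVP23}.

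Our goal is to extend both theorems of \cite{Gu25} to factors with general singular values, under explicit conditions on their stable ranks. The main result is the Airy limit. Its hypothesis involves only the norm and the first two spectral moments of each factor, and the constant in it is optimal.

\subsection{Main results}

We split $\{1,\dots,M\}$ into two sets $\cG$ and $\cD$, either of which may be empty.
\begin{itemize}
\item For $j\in\cG$, the entries of $X_j$ are independent standard complex Gaussians. We put $\bar a_j=N_j$ and $\delta_j=1/N_j$.
\item For $j\in\cD$, $X_j=D_jU_j$, where $D_j\ne0$ is deterministic and $U_j$ is Haar distributed on $U(N_{j-1})$. With $A_j=D_j^*D_j$, we put
\[
\bar a_j=\frac{\Tr A_j}{N_{j-1}},\qquad
\kappa_j=\frac{\|A_j\|}{\Tr A_j},\qquad
\omega_j=\frac{\Tr A_j^2}{(\Tr A_j)^2},\qquad
\delta_j=\omega_j-\frac1{N_{j-1}}.
\]
\end{itemize}
Thus $1/\kappa_j$ is the stable rank of $X_j$, and $1/N_{j-1}\le\omega_j\le\kappa_j$. Define
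\begin{equation}
\Delta=\sum_{j=1}^M\delta_j,\qquad \kappa=\max_{j\in\cD}\kappa_j,\qquad \omega=\max_{j\in\cD}\omega_j.
\end{equation}
If $\cD=\emptyset$, we set $\kappa=\omega=0$ and $1/\kappa=\infty$; in that case $\Delta=\Delta_{M,N}-1/N$. For square factors, $\Delta$ is the time parameter of \cite{Ahn22}.

Let $y_1\ge\dots\ge y_N$ be the eigenvalues of $W=Y_M^*Y_M$. All limits are taken along a sequence of products in which $M$, the dimensions, the sets $\cG,\cD$ and the matrices $D_j$ may vary. We write $H_{[m]}$ for the upper left $m\times m$ block of $H$, and $r_m(H)=\det H_{[m]}/\det H_{[m-1]}$ for its $m$-th pivot.

\begin{theorem}{\bf (Normality)}\label{supthm}
Suppose that $\Delta\to\infty$ and $\kappa\to0$. Fix $k$, with $k\le N$ along the sequence, and for $m\le k$ let
\[
\mu_m=\log N+\sum_{j=1}^M\E\log r_m(X_j^*X_j),\qquad
\sigma_m^2=\sum_{j=1}^M\operatorname{Var}\log r_m(X_j^*X_j).
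\]
Then $\big((\log y_m-\mu_m)/\sigma_m\big)_{m\le k}$ converges in distribution to a vector of independent standard Gaussians. If moreover $N\to\infty$, then
\begin{equation}\label{picket}
\mu_m=\log\Big(N\prod_j\bar a_j\Big)-\Big(m-\frac12+o(1)\Big)\Delta,\qquad \sigma_m^2=(1+o(1))\Delta.
\end{equation}
\end{theorem}

For the low-DWR regime we need the position and the scale of the edge. For $j\in\cD$, let $\chi_j$ be the inverse near $0$ of $u\mapsto\Tr\big(uA_j(1-uA_j)^{-1}\big)$. Put
\begin{equation}\label{defLambda}
\Lambda(z)=\frac{N+z}{z}\prod_{j=1}^M\Lambda_j(z),\qquad
\Lambda_j(z)=\begin{cases}N_j+z,&j\in\cG,\\[1mm] \dfrac{z}{(N_{j-1}+z)\chi_j(z)},&j\in\cD.\end{cases}
\end{equation}
For $j\in\cD$, the function $1/\Lambda_j(z)$ is the $S$-transform of $A_j$ at $z/N_{j-1}$. We show below that each $\Lambda_j$ is analytic in $|z|<1/\kappa$. Let $z_0$ be the smallest critical point of $\Lambda$ in $(0,1/\kappa)$, if there is one, and set
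\begin{equation}\label{defrho}
\lambda_M=\Lambda(z_0),\qquad \rho=\Big(\frac{2}{(\log\Lambda)''(z_0)}\Big)^{1/3}.
\end{equation}
Let $\mathfrak a_1>\mathfrak a_2>\cdots$ be the Airy point process, that is, the determinantal process with kernel $K_{\rm Ai}(x,y)=\int_0^\infty{\rm Ai}(x+u){\rm Ai}(y+u)\,du$.

\begin{theorem}{\bf (GUE edge statistics)}\label{subthm}
Suppose that $N\to\infty$, $\Delta\to0$ and
\begin{equation}\label{maincond}
\limsup\frac{\kappa+\omega}{\Delta}<1.
\end{equation}
Then $z_0$ exists eventually and $\limsup\kappa z_0<1$. Moreover, $\rho$ is eventually finite and positive, and for every fixed $k$,
\begin{equation}\label{airylimit}
\big(\rho(\log y_m-\log\lambda_M)\big)_{m\le k}\longrightarrow(\mathfrak a_1,\dots,\mathfrak a_k)
\end{equation}
in distribution. The same holds if \eqref{maincond} is replaced by the weaker assumption that $z_0$ exists and $\limsup\kappa z_0<1$.
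\end{theorem}

Since $\omega\le\kappa$, the condition $\limsup\kappa/\Delta<1/2$ is always sufficient for \eqref{maincond}. The constant in \eqref{maincond} is the best possible.

\begin{proposition}\label{sharp}
For every $\theta>1$ there is a sequence with $N\to\infty$, $\Delta\to0$ and $\limsup(\kappa+\omega)/\Delta<\theta$ such that $(\log y_1,\log y_2,\log y_3)$ does not converge to $(\mathfrak a_1,\mathfrak a_2,\mathfrak a_3)$ under any common centering and scaling.
\end{proposition}

For $\cD=\emptyset$, the hypotheses of the two theorems reduce to $\Delta_{M,N}\to\infty$ and $\Delta_{M,N}\to0$. In that case $\mu_m$ and $\sigma_m^2$ agree with the constants of \cite{Gu25} up to $O(1)$, and $z_0$ and $\lambda_M$ agree exactly. The scale printed in \cite[(1.8)]{Gu25} has the prefactor $2^{-1/3}$. Ours has $2^{1/3}$, in agreement with \cite[Theorem 1.3]{LWW23} and with the Laguerre ensemble. Our conclusions concern the joint law of the top $k$ singular values. We do not claim pointwise convergence of correlation functions.

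As an example, let all factors be $N\times N$ with the same singular values. Suppose that the eigenvalues of $A_j$ have mean $1$, variance $v$ and maximum $L$, where $L$ and $1/v$ stay bounded as $N\to\infty$. Then $\Delta=Mv/N$, $\kappa=L/N$ and $\omega=(1+v)/N$. The Airy limit holds whenever
\[
M=o(N)\qquad\text{and}\qquad \limsup\frac{L+1+v}{Mv}<1,
\]
and in particular for $1\ll M\ll N$. For $M\gg N$ we obtain Gaussian fluctuations around the picket fence \eqref{picket}. This confirms both suggestions of \cite{Ahn22} for such factors, and it allows atoms and zero singular values. Factors with random singular values and a right unitarily invariant law can be treated by conditioning. If the hypotheses hold in probability, the theorems hold with the resulting random centering and scaling.

\section{Proofs of Theorems \ref{supthm} and \ref{subthm}}

No correlation kernel is available in this generality. For Theorem \ref{supthm} we compare singular values with pivots, as in \cite{New86,HP21}. For Theorem \ref{subthm} we use high moments and compare with a solvable case, as in \cite{Sos99,LZ26}. The nested contour formula for the moments, and the supersymmetric continuation that it requires, follow Borodin and Corwin \cite{BC14} and Ahn \cite{Ahn20,Ahn22}. The new estimates are Lemmas \ref{Slemma} and \ref{schurlemma}. They hold on any fixed fraction of the disc $|z|<1/\kappa$, and their errors are proportional to $\delta_j$, so they can be summed over any number of factors.

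Constants $c,C>0$ may depend on fixed parameters such as $k$ and $\theta$, but never on $j$, $M$, the dimensions or the spectra. When we consider a single $j\in\cD$, we write $n=N_{j-1}$, $\delta=\delta_j$, and $a_1,\dots,a_n$ for the eigenvalues of $A_j/\Tr A_j$. Then
\begin{equation}\label{basic}
\sum_ia_i=1,\qquad 0\le a_i\le\kappa,\qquad \frac1n\le\kappa,\qquad \sum_i\Big(a_i-\frac1n\Big)^2=\delta\le\kappa.
\end{equation}

\subsection{Proof of Theorem \ref{supthm}}

\begin{proof}[Proof of Theorem \ref{supthm}]
Put $k'=\min(k+1,N)$. Passing to subsequences, we may assume that $k'$ is constant and $\kappa\le1/(2k')$. Every factor then has rank at least $k'$.

\medskip\noindent\textbf{Step 1: Reduction to pivots.}

\begin{lemma}\label{minorlemma}
Let $H\ge0$ be an $n\times n$ matrix of rank at least $m$, with eigenvalues $b_1\ge\dots\ge b_n$, and put $T_i(H)=\sum_{l\ge i}b_l$. If $U$ is Haar unitary, then
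\[
\log\det(U^*HU)_{[m]}-\sum_{i=1}^m\log\frac{T_i(H)}{n}
\]
has absolute moments of every order, bounded in terms of $m$ and the order only.
\end{lemma}

Let $Q_0$ consist of the first $k'$ columns of $I_N$. Form successive QR decompositions $X_jQ_{j-1}=Q_jR_j$, with $R_j$ upper triangular of size $k'$. By right invariance, $X_jQ_{j-1}$ is independent of $X_1,\dots,X_{j-1}$ and is distributed as the first $k'$ columns of $X_j$. It has full rank almost surely, by Lemma \ref{minorlemma} when $j\in\cD$. Since $Y_MQ_0=Q_MR_M\cdots R_1$, we get
\begin{equation}\label{pivotsum}
\big(\log r_m(W)\big)_{m\le k'}\overset{d}{=}\sum_{j=1}^M\big(\log r_m(X_j^*X_j)\big)_{m\le k'},
\end{equation}
with independent summands. The law of $W$ is invariant under unitary conjugation. Applying Lemma \ref{minorlemma} conditionally on its eigenvalues gives
\begin{equation}\label{tailsum}
\log T_m(W)=\log N+\log r_m(W)+O_P(1),\qquad m\le k'.
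\end{equation}

\medskip\noindent\textbf{Step 2: Asymptotics of the pivots.}

Put $\xi_{j,m}=\log\big(r_m(X_j^*X_j)/\bar a_j\big)$.

\begin{lemma}\label{pivotlemma}
For $j\in\cD$ and $m,m'\le k'$,
\[
\E\xi_{j,m}=-\big(m-\tfrac12\big)\delta_j+O(\sqrt\kappa\,\delta_j),\qquad
\operatorname{Cov}(\xi_{j,m},\xi_{j,m'})=\delta_j\mathbf 1_{m=m'}+O(\sqrt\kappa\,\delta_j),
\]
and $\E|\xi_{j,m}-\E\xi_{j,m}|^3=O(\delta_j^{3/2})$.
\end{lemma}

For $j\in\cG$, the pivots are independent Gamma variables with shape parameters $N_j+1-m$. Their logarithms have means $\psi(N_j+1-m)$, where $\psi$ is the digamma function. Their variances are $\psi'(N_j+1-m)\asymp\delta_j$, and their third absolute central moments are $O(\delta_j^{3/2})$.

Hence the vector \eqref{pivotsum} has variances of order $\Delta$ and off-diagonal covariances $o(\Delta)$. The third moments of its summands add up to $O(\Delta)=o(\Delta^{3/2})$. By Lyapunov's theorem, $\big((\log N+\log r_m(W)-\mu_m)/\sigma_m\big)_{m\le k}$ converges to a standard Gaussian vector. Lemma \ref{pivotlemma} and the expansions of $\psi$ and $\psi'$ at infinity give \eqref{picket}.

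\medskip\noindent\textbf{Step 3: Negligible contributions.}

For $m<k'$, we have $\psi(N_j+1-m)-\psi(N_j-m)=1/(N_j-m)\ge1/N_j$. Together with Lemma \ref{pivotlemma}, this shows that $\log(r_m(W)/r_{m+1}(W))$ eventually has mean at least $\Delta/2$. Its variance is $O(\Delta)$. By \eqref{tailsum}, $T_{m+1}(W)/T_m(W)\to0$ in probability.

Now $y_m=T_m(W)-T_{m+1}(W)$ if $m<N$, and $y_N=T_N(W)$. Therefore
\[
\log y_m=\log N+\log r_m(W)+O_P(1),\qquad m\le k.
\]
Since $\sigma_m\to\infty$, the theorem follows from Step 2.
\end{proof}

\begin{proof}[Proof of Lemma \ref{minorlemma}]
Take $H$ diagonal and let $e_m$ be the $m$-th elementary symmetric function of its eigenvalues. By the Cauchy--Binet formula, $Z=\binom nm\det(U^*HU)_{[m]}/e_m$ is a convex combination of the variables $Z_I=\binom nm|\det U_{I,[m]}|^2$, $|I|=m$.

Each $|\det U_{I,[m]}|^2$ is distributed as a product of independent ${\rm Beta}(i,n-m)$ variables, $i=1,\dots,m$, and it equals $1$ if $n=m$. Hence $\E Z_I=1$ and $\E Z_I^{-1/2}\le C_m$. By Jensen's inequality the same holds for $Z$, so all moments of $\log Z$ are bounded. It remains to note that $\binom nm\asymp n^m$ and $\frac1{m!}\prod_{i\le m}T_i\le e_m\le\prod_{i\le m}T_i$.
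\end{proof}

\begin{proof}[Proof of Lemma \ref{pivotlemma}]
Write $X_j^*X_j/\bar a_j=I+Q$, so that $\Tr Q=0$ and $\Tr Q^2=n^2\delta$. For a fixed unit vector $v$, the variable $v^*Qv$ is distributed as $n\sum_i(a_i-1/n)E_i/\sum_iE_i$, where the $E_i$ are independent standard exponentials. This ratio is independent of $\sum_iE_i$. It follows that $\E Q=0$ and $\E Q_{mm}^2=n\delta/(n+1)$. The Marcinkiewicz--Zygmund inequality and polarization give $\E\|Q_{[k']}\|^p\le C_p\delta^{p/2}$ for $p\ge2$. The two trace identities and exchangeability give, for $m\ne m'$,
\[
\E Q_{mm}Q_{m'm'}=-\frac{n\delta}{n^2-1},\qquad \E|Q_{mm'}|^2=\frac{n^2\delta}{n^2-1}.
\]

Expanding $\log\det(I+Q_{[m]})-\log\det(I+Q_{[m-1]})$, we obtain
\[
\xi_{j,m}=Q_{mm}-\tfrac12Q_{mm}^2-\sum_{l<m}|Q_{lm}|^2+\varepsilon_m,
\]
where $|\varepsilon_m|\le C\|Q_{[k']}\|^3$ on the event $\|Q_{[k']}\|\le1/2$. The complementary event has probability $O(\delta^p)$ for every $p$. Moreover, $T_i(I+Q)/n\in[1/2,1]$ for $i\le k'$, so $\xi_{j,m}$ has bounded moments by Lemma \ref{minorlemma}. The Cauchy--Schwarz inequality now gives $\|\varepsilon_m\|_{L^3}\le C\delta^{3/2}$. The claims follow, because $\delta\le\kappa$ and $1/n\le\kappa$.
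\end{proof}

\subsection{Proof of Theorem \ref{subthm}}

We use standard facts about Schur functions $\sch_\lambda$ from \cite[Chapter I]{Mac95}. The content of a cell in row $i$ and column $l$ is $\ct\square=l-i$. Let $d_\lambda$ be the reciprocal of the product of the hook lengths of $\lambda$, so that $\sch_\lambda(1^n)=d_\lambda\prod_{\square\in\lambda}(n+\ct\square)$.

\begin{proof}[Proof of Theorem \ref{subthm}]
Put $g_j=\log(\Lambda_j/\bar a_j)$ and $f=\log\Lambda$. Arguments of complex numbers are taken in $[-\pi,\pi]$.

\medskip\noindent\textbf{Step 1: The critical point and the contours.}

\begin{lemma}\label{Slemma}
Let $j\in\cD$, $n=N_{j-1}$ and $0<\theta<1$. The function $g_j$ is analytic in $|z|<1/\kappa$, is real on the real axis, and vanishes at $0$. Moreover:
\begin{enumerate}[\rm(i)]
\item $|g_j'(z)|\le C\delta_j$ for $|z|\le\theta/\kappa$;
\item $g_j'(x)\ge\dfrac{\delta_j}{(1+\omega_jx)(1+x/n)}$ for $0<x<1/\kappa$;
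\item if $0<x\le\theta/\kappa$, $x/3\le|z|\le x$ and $|1/z+1/n|\ge1/x+1/n$, then
\[
\Re g_j(z)\le g_j(x)-c\,\delta_jx(\arg z)^2.
\]
\end{enumerate}
\end{lemma}

For $j\in\cG$ we have $g_j'(x)=\delta_j/(1+x/N_j)$. Since all $N_j\ge N$, part (ii) gives
\[
xf'(x)=\sum_{j=1}^Mxg_j'(x)-\frac N{N+x}\ge\frac N{N+x}\Big(\frac{\Delta x}{1+\omega x}-1\Big),\qquad 0<x<1/\kappa.
\]
Also $xf'(x)\to-1$ as $x\downarrow0$. If $\kappa+\omega\le\theta_0\Delta$ with $\theta_0<1$, it follows that $z_0$ exists and $z_0\le1/(\Delta-\omega)\le\theta_0/\kappa$. From now on we use only $N\to\infty$, $\Delta\to0$ and $\kappa z_0\le\theta_0<1$. Fix $\theta$ with $\max(\theta_0,1/2)<\theta<1$.

The equation $f'(z_0)=0$ reads $\sum_jz_0g_j'(z_0)=N/(N+z_0)$, and all its terms are nonnegative. For $j\in\cG$ this forces $z_0^2\le NN_j$, hence $z_0\le N_j$. With Lemma \ref{Slemma}(i),(ii), we get $g_j'(z_0)\asymp\delta_j$ for every $j$. Therefore
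\begin{equation}\label{z0size}
z_0\Delta\asymp\frac N{N+z_0}.
\end{equation}
In particular $z_0\to\infty$, $\kappa\to0$ and $z_0\Delta\le C$.

Let $\epsilon=\max_{j\in\cD}1/N_{j-1}$, with $\epsilon=0$ if $\cD=\emptyset$. Then $\epsilon\le\min(\kappa,1/N)$. For $0<x\le\min(2z_0,\theta/\kappa)$, define the positively oriented circle
\[
\cC_x=\{z:\ |1/z+\epsilon|=1/x+\epsilon\}.
\]
It has diameter $[-x/(1+2\epsilon x),x]$, and $x/3\le|z|\le x$ on it. Parametrized by $\vartheta=\arg z$, it satisfies $|dz/d\vartheta|\le Cx$ everywhere and $dz/d\vartheta=\ii x(1+O(\vartheta))$. For $z\in\cC_x$ and $z'\in\cC_{x'}$ we have $|1/z-1/z'|\ge|1/x-1/x'|$, so
\begin{equation}\label{distance}
|z-z'|\ge|x-x'|/9.
\end{equation}

For $z\in\cC_x$, the triangle inequality gives
\[
|1/z+1/N|\le1/x+1/N,\qquad |1/z+1/N_{j-1}|\ge1/x+1/N_{j-1}\quad(j\in\cD).
\]
For $j\in\cG$, we have $|N_j+z|^2=(N_j+|z|)^2-2N_j|z|(1-\cos\arg z)$ and $x\le2N_j$. Hence $|N_j+z|\le(N_j+x)e^{-c\delta_jx(\arg z)^2}$. Combining these bounds with Lemma \ref{Slemma}(iii), we obtain
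\begin{equation}\label{descent}
|\Lambda(z)|\le\Lambda(x)\exp\big(-c\Delta x(\arg z)^2\big),\qquad z\in\cC_x.
\end{equation}

Take $x=z_0$ and let $z\to z_0$ in \eqref{descent}. This yields $f''(z_0)\ge c\Delta/z_0$. On the other hand, Lemma \ref{Slemma}(i) and \eqref{z0size} show that $|f'|\le C\Delta$ in a disc $|z-z_0|\le2cz_0$. By Cauchy's estimates,
\begin{equation}\label{derivs}
|f''(z)|\le C\Delta/z_0,\qquad |f'''(z)|\le C\Delta/z_0^2,\qquad |z-z_0|\le cz_0.
\end{equation}
Thus $\rho^3\asymp z_0/\Delta$. By \eqref{z0size}, $(\rho/z_0)^3\asymp1/z_0+1/N$, and so
\begin{equation}\label{scales}
\rho\to\infty,\qquad \rho/z_0\to0,\qquad \rho\Delta\to0.
\end{equation}

\medskip\noindent\textbf{Step 2: An integral representation of the moments.}

Consider a family $R=(R_k)_{k\ge0}$ of functions $R_k(s_1,\dots,s_k;t_1,\dots,t_k)$, analytic for $|s_i|,|t_i|<\theta/\kappa$, with $R_0=1$. Call it \emph{supersymmetric} if $R_k$ is symmetric in the $s_i$, symmetric in the $t_i$, and reduces to $R_{k-1}$ when $s_k=t_k$. Then $R_k(s;t)$ depends only on the rational function $\prod_i(z-s_i)/(z-t_i)$. If $\lambda$ has Frobenius coordinates $(s_1-1,\dots,s_d-1\mid-t_1,\dots,-t_d)$, we write $R(\lambda)=R_d(s;t)$.

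\begin{lemma}\label{schurlemma}
For every $\theta\in(1/2,1)$ there is $c_0>0$ with the following property. If $\kappa\le c_0$, then for each $j\in\cD$ there is a supersymmetric family $R^j$ such that
\begin{equation}\label{factorization}
\frac{\sch_\lambda(A_j)}{\sch_\lambda(1^{N_{j-1}})}=R^j(\lambda)\prod_{\square\in\lambda}w_j(\ct\square),\qquad
w_j(z)=\bar a_j\exp\int_z^{z+1}g_j,
\end{equation}
for all $|\lambda|\le c_0/\kappa$, and
\begin{equation}\label{Rbound}
|R^j_k(s;t)-1|\le C_k\,\delta_j\sum_{i=1}^k|s_i-t_i|\qquad\text{for }|s_i|,|t_i|<\theta/\kappa.
\end{equation}
\end{lemma}

Let $H\ge0$ have size $N_{j-1}$, and let $\lambda$ have at most $N_{j-1}$ rows. We recall the classical averages \cite{HSS92,Mac95}
\[
\E\,\sch_\lambda(X_jHX_j^*)=\sch_\lambda(H)\times
\begin{cases}\prod_{\square\in\lambda}(N_j+\ct\square),&j\in\cG,\\ \sch_\lambda(A_j)/\sch_\lambda(1^{N_{j-1}}),&j\in\cD.\end{cases}
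\]
Apply them successively, starting from $H=I_N$. For $|\lambda|\le c_0/\kappa$ we obtain
\begin{equation}\label{schurmean}
\E\,\sch_\lambda(W)=d_\lambda R(\lambda)\prod_{\square\in\lambda}w(\ct\square),
\end{equation}
where $R=\prod_{j\in\cD}R^j$ and $w(z)=(N+z)\prod_{j\in\cG}(N_j+z)\prod_{j\in\cD}w_j(z)$. Both sides vanish if $\lambda$ has more than $N$ rows. By Lemma \ref{Slemma}(i),
\begin{equation}\label{wLambda}
w(z)=z\Lambda(z)e^{O(\Delta)},\qquad |z|<\theta/\kappa.
\end{equation}

\begin{lemma}\label{contourlemma}
Let $\ell_1,\dots,\ell_k$ be positive integers with sum $\ell$, and suppose that \eqref{schurmean} holds for all $|\lambda|=\ell$. Let $\Gamma_1,\dots,\Gamma_k$ be positively oriented circles in $|t|<\theta/\kappa-\ell$. Assume that $\Gamma_1$ surrounds the disc $|t|\le\ell$, and that $\Gamma_{i+1}$ surrounds $\Gamma_i$ at a distance greater than $\max_m\ell_m$. Then
\begin{multline}\label{momentformula}
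\E\prod_{i=1}^k\Tr W^{\ell_i}=\oint_{\Gamma_k}\!\cdots\oint_{\Gamma_1}
\prod_{i<i'}\Big(1+\frac{\ell_i\ell_{i'}}{(t_{i'}-t_i-\ell_i)(t_{i'}-t_i+\ell_{i'})}\Big)\\
\times R_k(t_1+\ell_1,\dots,t_k+\ell_k;t_1,\dots,t_k)\prod_{i=1}^k\Big(\prod_{m=0}^{\ell_i-1}\frac{w(t_i+m)}{t_i+m}\Big)\frac{dt_i}{2\pi\ii\,\ell_i}.
\end{multline}
\end{lemma}

\medskip\noindent\textbf{Step 3: Asymptotics of the integral.}

Fix $\tau_1,\dots,\tau_k>0$ and take integers $\ell_i$ with $\ell_i/\rho\to\tau_i$. Put $S=9(2+\max_i\tau_i)$ and $\Gamma_i=\cC_{z_0+iS\rho}$. By \eqref{distance} and \eqref{scales}, Lemma \ref{contourlemma} eventually applies, and the contours are at mutual distance at least $\max_i\ell_i+\rho$. In particular, the product over $i<i'$ in \eqref{momentformula} is bounded.

By \eqref{Rbound} and \eqref{wLambda}, replacing $R_k$ by $1$ and $w(z)/z$ by $\Lambda(z)$ multiplies the integrand by $1+O(\rho\Delta)=1+o(1)$, uniformly on the contours.

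Write $\arg t_i=\rho\eta_i/z_0$. For $0\le m<\ell_i$, the point $t_i+m$ lies on some $\cC_x$ with $x=z_0+O(\rho)$, and $|\arg(t_i+m)|\ge\rho(|\eta_i|-C)/z_0$. Recall that $\Delta\rho^2/z_0\asymp1/\rho$. Then \eqref{descent} and \eqref{derivs} give
\[
\frac{|\Lambda(t_i+m)|}{\lambda_M}\le\exp\Big(\frac{C-c(|\eta_i|-C)_+^2}{\rho}\Big),
\qquad\text{so}\qquad
\prod_{m=0}^{\ell_i-1}\frac{|\Lambda(t_i+m)|}{\lambda_M}\le Ce^{-c\eta_i^2}.
\]

For fixed $\eta_i$, we have $(t_i-z_0)/\rho\to\zeta_i:=iS+\ii\eta_i$. For bounded $\zeta$, \eqref{defrho} and \eqref{derivs} give $f(z_0+\rho\zeta)-f(z_0)=(\zeta^2+o(1))/\rho$. Hence
\[
\sum_{m=0}^{\ell_i-1}\big(f(t_i+m)-f(z_0)\big)\longrightarrow\int_0^{\tau_i}(\zeta_i+x)^2\,dx.
\]
Finally, $\ell_i^{-1}dt_i/d\eta_i$ is bounded and tends to $\ii/\tau_i$. By dominated convergence, $\E\prod_i\Tr(W/\lambda_M)^{\ell_i}$ converges to
\begin{equation}\label{limitL}
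\mathcal L(\tau)=\int_{\mathbb R^k}\prod_{i<i'}\Big(1+\frac{\tau_i\tau_{i'}}{(\zeta_{i'}-\zeta_i-\tau_i)(\zeta_{i'}-\zeta_i+\tau_{i'})}\Big)\prod_{i=1}^ke^{((\zeta_i+\tau_i)^3-\zeta_i^3)/3}\frac{d\eta_i}{2\pi\tau_i}.
\end{equation}
This limit does not depend on the sequence of products.

\medskip\noindent\textbf{Step 4: Identification of the limit.}

Put $x_m=\rho(\log y_m-\log\lambda_M)$ for those $m$ with $y_m>0$. The functions $\tau\mapsto\E\prod_i\sum_me^{\tau_ix_m}$ are nonnegative and convex on $(0,\infty)^k$. By Step 3, they are bounded at the vertices of boxes with corners in $\rho^{-1}\mathbb Z^k$ that approach any given compact box. They are therefore locally bounded and locally equicontinuous, and they converge to $\mathcal L(\tau)$ at every $\tau\in(0,\infty)^k$.

By inclusion--exclusion, the Laplace transforms of the factorial moment measures of $\{x_m\}$ also converge on $(0,\infty)^k$. By the continuity theorem, these measures, weighted by $e^{x_1+\dots+x_k}$, converge weakly. Their limits do not depend on the sequence of products.

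A single $N\times N$ Ginibre factor satisfies our hypotheses, with $z_0=N$, $\lambda_M=4N$ and $\rho=(2N)^{2/3}$. Then $W$ is the Laguerre unitary ensemble, whose correlation functions in this scaling converge locally uniformly to $\det[K_{\rm Ai}(x_i,x_{i'})]$ \cite{For93}. Thus the limiting measures are always the factorial moment measures of the Airy point process.

These measures determine the process, by Hadamard's inequality. Hence $\{x_m\}$ converges to it in distribution for the vague topology. In addition, $\E\#\{m:x_m>x\}\le Ce^{-x}$, so no point escapes to $+\infty$. This proves \eqref{airylimit}.
\end{proof}

The proofs of Lemmas \ref{Slemma} and \ref{schurlemma} rest on the following fact.

\begin{lemma}\label{inverselemma}
Let $\nu$ be a probability measure on $[0,\kappa]$, and let $\varphi(u)=\int\frac{u}{1-ua}\,\nu(da)$. The inverse $\chi$ of $\varphi$ near $0$ extends to a univalent function on $|z|<1/\kappa$, with values in $\Re u<1/\kappa$. For $\theta<1$, $|z|,|z'|\le\theta/\kappa$ and $a\in[0,\kappa]$,
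\begin{equation}\label{distortion}
|1-a\chi(z)|\ge c,\qquad c\le\Big|\frac{\chi(z)-\chi(z')}{z-z'}\Big|\le C.
\end{equation}
\end{lemma}

\begin{proof}
The substitution $u=v/(1+\kappa v/2)$ maps the disc $|v|<2/\kappa$ onto the half-plane $\Re u<1/\kappa$, and
\[
\varphi(u)=v\int\frac{\nu(da)}{1-(a-\kappa/2)v}.
\]
The integrand has real part greater than $1/2$. So the right-hand side has one simple zero in the disc, and its modulus is at least $|v|/2$. By Rouch\'e's theorem it takes each value $z$ with $|z|<1/\kappa$ exactly once, at a point with $|v|\le2|z|$. This defines $\chi$, which is injective because $\varphi\circ\chi$ is the identity.

The first bound follows from $1-au=(1-(a-\kappa/2)v)/(1+\kappa v/2)$. The second follows from the compactness of the class of normalized univalent functions on the unit disc.
\end{proof}

In the next two proofs we fix $j\in\cD$ and use \eqref{basic}. For $\sigma\in[0,1]$, let $\nu_\sigma$ be the probability measure with mass $1-\sigma$ at $1/n$ and mass $\sigma a_i$ at each $a_i$. From now on, $\varphi_\sigma$ and $\chi_\sigma$ denote the functions that Lemma \ref{inverselemma} associates with $\nu_\sigma$. Then
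\begin{equation}\label{gchi}
\chi_0(z)=\frac z{1+z/n},\qquad g_j(z)=\log\frac{\chi_0(z)}{\chi_1(z)}.
\end{equation}

\begin{proof}[Proof of Lemma \ref{Slemma}]
Write $\varphi=\varphi_1$ and $\chi=\chi_1$. By \eqref{gchi} and Lemma \ref{inverselemma}, $g_j$ is analytic in $|z|<1/\kappa$, real on the real axis, and zero at $0$.

Let $\mathbf a=\operatorname{diag}(a_i)$ and $e=n^{-1/2}(1,\dots,1)$. Then $1+\varphi(u)/n=\langle e,(1-u\mathbf a)^{-1}e\rangle$. The vector $(\mathbf a-1/n)e$ is orthogonal to $e$ and has squared norm $\delta/n$. The compression of $\mathbf a$ to $e^\perp$ has its spectrum in $[0,\kappa]$. The Schur complement formula therefore gives
\[
\chi_0(\varphi(u))=uB(u),\qquad B(u)=1+\delta u\int\frac{\pi_0(da)}{1-ua},
\]
for a probability measure $\pi_0$ on $[0,\kappa]$. Consequently $e^{g_j(z)}=B(\chi(z))$.

(i) We have $g_j'=B'(\chi)\chi'/B(\chi)$. By \eqref{distortion}, $|B'(\chi)|\le C\delta$, $|\chi'|\le C$ and $|B(\chi)|=|\chi_0/\chi|\ge c$.

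(ii) Let $u=\chi(x)\in(0,x]$ and $E=x/u=\int(1-ua)^{-1}\nu_1(da)$. The mean of $\nu_1$ is $\omega_j$, so Jensen's inequality gives $E\ge1/(1-u\omega_j)$. This is the same as $E\ge1+\omega_jx$. Also $\varphi'(u)=\int(1-ua)^{-2}\nu_1(da)\ge E^2$. Hence
\[
xg_j'(x)=1-\frac E{\varphi'(u)}-\frac x{n+x}\ge\frac{\omega_jx}{1+\omega_jx}-\frac x{n+x}=\frac{\delta x}{(1+\omega_jx)(1+x/n)}.
\]

(iii) Put $u=\chi(z)$, $u_0=\chi(x)\le x$, $\vartheta=\arg z$ and $\tau=c_1\delta x\vartheta^2\le c_1\pi^2$, where $c_1$ is a small constant. The hypothesis says that $|\chi_0(z)|\le\chi_0(x)$, that is, $|uB(u)|\le u_0B(u_0)$. If $|u|\ge(1+\tau)u_0$, then $|B(u)|\le B(u_0)/(1+\tau)$, which proves the claim.

Suppose instead that $|u|<(1+\tau)u_0$. For small $c_1$ we then have $|u|\le2x$ and $|u|\le(1+\theta)/(2\kappa)$. In the latter disc, $|\varphi'|\le C$ and $|B'|\le C\delta$. Since $\varphi(|u|)\ge0$,
\[
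cx|\vartheta|\le\big|z-|z|\big|\le2\big|\varphi(u)-\varphi(|u|)\big|\le C\big|u-|u|\big|.
\]
The Taylor coefficients of $B$ are nonnegative, so
\[
B(|u|)-|B(u)|\ge1+\delta|u|-|1+\delta u|\ge\frac{\delta\big|u-|u|\big|^2}{2|u|(1+\delta|u|)}\ge c\,\delta x\vartheta^2.
\]
On the other hand, $B(|u|)\le B(u_0)+C\delta x\tau\le B(u_0)+Cc_1\delta x\vartheta^2$. The constants $c,C$ do not depend on $c_1$, and $1\le B(u_0)\le C$. Choosing $c_1$ small completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{schurlemma}]
Fix $\theta<\theta_1<\theta_2<\theta_3<\theta_4<1$, and put $L=\lfloor c_0/\kappa\rfloor$, where $c_0\le1/4$ is chosen below. We first treat hooks $(\alpha\mid\beta)$ with integers $0\le\alpha,\beta\le L$.

\medskip\noindent\emph{(a) A differential equation.}
Define $h_\sigma$ by $uh_\sigma'(u)=\varphi_\sigma(u)$ and $h_\sigma(0)=0$. Then $e^{h_1(u)}=\prod_i(1-ua_i)^{-1}$ and $e^{h_0(u)}=(1-u/n)^{-n}$, and $\partial_\sigma h_\sigma=\dot h:=h_1-h_0$. Define $\Psi_\sigma$ by
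\begin{equation}\label{hookgf}
\frac{e^{h_\sigma(u)-h_\sigma(v)}-1}{u-v}=\sum_{\alpha,\beta\ge0}\frac{\Psi_\sigma(\alpha,\beta)\,u^\alpha(-v)^\beta}{\alpha!\,\beta!\,(\alpha+\beta+1)}.
\end{equation}
For $\sigma=0$ and $\sigma=1$, the left-hand side is the generating function of hook Schur functions \cite[I.3, Example 9]{Mac95}. Thus
\begin{equation}\label{hookratio}
\Psi_0=\prod_{m=-\beta}^\alpha\Big(1+\frac mn\Big),\qquad
\frac{\Psi_1}{\Psi_0}=\frac{\sch_{(\alpha|\beta)}(A_j)}{\bar a_j^{\,\alpha+\beta+1}\sch_{(\alpha|\beta)}(1^n)}.
\end{equation}

We suppress $\sigma$ where no confusion can arise. For $F(\zeta,\zeta')$ analytic near $(0,0)$, put
\[
\langle F\rangle=(-1)^\beta\alpha!\,\beta!\,[u^\alpha v^\beta]\,F(\varphi(u),\varphi(v))\,e^{h(u)-h(v)}.
\]
Applying $1+u\partial_u+v\partial_v$ and $\partial_\sigma$, respectively, to \eqref{hookgf} gives
\begin{equation}\label{twobrackets}
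\Psi=\langle F_0\rangle,\qquad \partial_\sigma\Psi=(\alpha+\beta+1)\langle F_0H\rangle,
\end{equation}
where
\[
F_0(\zeta,\zeta')=\frac{\zeta-\zeta'}{\chi(\zeta)-\chi(\zeta')},\qquad
H(\zeta,\zeta')=\frac{\dot h(\chi(\zeta))-\dot h(\chi(\zeta'))}{\zeta-\zeta'}.
\]

Let $\|F\|_\varrho$ be the supremum of $|F|$ over $|\zeta|,|\zeta'|\le\varrho/\kappa$. By \eqref{distortion}, $|F_0|\asymp1$ on the polydisc with $\varrho=\theta_4$. In
\[
\dot h'(u)=\sum_i\Big(\frac{a_i}{1-ua_i}-\frac{1/n}{1-u/n}\Big),
\]
expand each term in $a_i$ around $1/n$. The linear terms cancel. So \eqref{distortion} gives $|\dot h'(\chi(\zeta))|\le C\delta/\kappa$ for $|\zeta|\le\theta_4/\kappa$, and hence $\|H\|_{\theta_4}\le C\delta/\kappa$.

Differentiating $\varphi_\sigma(\chi_\sigma(z))=z$ in $\sigma$ gives $\partial_\sigma\log\chi_\sigma=-(\dot h\circ\chi_\sigma)'$. By \eqref{gchi},
\begin{equation}\label{Hg}
\int_0^1H_\sigma(p,q)\,d\sigma=\frac1{p-q}\int_q^pg_j(z)\,dz.
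\end{equation}

\medskip\noindent\emph{(b) Repeated integration by parts.}
This is a quantitative form of Bleistein's method \cite{Ble66}. Let $V=\chi/\chi'$, so that $V(\varphi(u))=u\varphi'(u)$ and $|V|\le C/\kappa$ for $|\zeta|\le\theta_4/\kappa$. The operator $u\partial_u$ multiplies the coefficient of $u^\alpha$ by $\alpha$, and similarly in $v$. Therefore
\begin{equation}\label{stein}
\langle(\zeta-\alpha)F\rangle=-\langle V(\zeta)\partial_\zeta F\rangle,\qquad
\langle(\zeta'+\beta)F\rangle=\langle V(\zeta')\partial_{\zeta'}F\rangle.
\end{equation}
For complex $p,q$ with $|p|,|q|\le\theta_2/\kappa$, define
\[
(\cT F)(\zeta,\zeta')=-V(\zeta)\,\partial_\zeta\frac{F(\zeta,\zeta')-F(p,\zeta')}{\zeta-p}
+V(\zeta')\,\partial_{\zeta'}\frac{F(p,\zeta')-F(p,q)}{\zeta'-q}.
\]
This depends analytically on $(p,q)$. At $(p,q)=(\alpha,-\beta)$, \eqref{stein} gives
\begin{equation}\label{onestep}
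\langle F\rangle=F(p,q)\langle1\rangle+\langle\cT F\rangle.
\end{equation}

Let $\theta_3\le\varrho'<\varrho\le\theta_4$. By the maximum principle, both difference quotients have norm at most $C\kappa\|F\|_\varrho$ on the same polydisc. Cauchy's estimate then gives $\|\cT F\|_{\varrho'}\le C\kappa\|F\|_\varrho/(\varrho-\varrho')$. Using $m$ equal steps from $\theta_4$ to $\theta_3$, we get
\[
\|\cT^mF\|_{\theta_3}\le(C_1m\kappa)^m\|F\|_{\theta_4},
\]
with $C_1$ independent of $c_0$. Put $K=\lfloor1/(eC_1\kappa)\rfloor$ and
\[
\mathcal B_F(p,q)=\sum_{m=0}^{K-1}(\cT^mF)(p,q)=F(p,q)+O(\kappa\|F\|_{\theta_4}).
\]
Cauchy's formula on $|u|=|v|=L$ shows that $|\langle F\rangle|\le e^{4L}\|F\|_{\theta_3}$. Iterating \eqref{onestep}, we conclude that
\begin{equation}\label{iterated}
\langle F\rangle=\mathcal B_F(\alpha,-\beta)\langle1\rangle+O\big(e^{4L-K}\|F\|_{\theta_4}\big).
\end{equation}

\medskip\noindent\emph{(c) Interpolation of hooks.}
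If $c_0$ is small, then $|\mathcal B_{F_0}|\ge c$. So $b_\sigma=\mathcal B_{F_0H}/\mathcal B_{F_0}$ is analytic for $|p|,|q|\le\theta_2/\kappa$. It satisfies $b_\sigma=H_\sigma+O(\delta)$, and in particular $|b_\sigma|\le C\delta/\kappa\le C$. By \eqref{twobrackets} and \eqref{iterated},
\[
\partial_\sigma\Psi=(\alpha+\beta+1)\Big(b_\sigma(\alpha,-\beta)\Psi+O\big(e^{4L-K}\delta/\kappa\big)\Big).
\]
Write $s=\alpha+1$ and $t=-\beta$. We solve this linear equation and use $\Psi_0\ge e^{-CL}$ to obtain
\begin{equation}\label{solved}
\frac{\Psi_1}{\Psi_0}=\exp\Big((s-t)\int_0^1b_\sigma(s-1,t)\,d\sigma\Big)+O\big(e^{CL-K}\delta/\kappa\big).
\end{equation}

Now let $s,t$ be complex, with $|s|,|t|\le\theta_1/\kappa$. By \eqref{Hg} and Lemma \ref{Slemma}(i), the exponent in \eqref{solved} equals $\int_t^sg_j+(s-t)\Theta^0(s,t)$, where $\Theta^0$ is analytic and $O(\delta)$. Since $|s-t|\delta\le2$, the exponential equals
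\[
\exp\Big(\int_t^sg_j\Big)\big(1+(s-t)\Theta^1(s,t)\big),
\]
where $\Theta^1$ is again analytic and $O(\delta)$.

It remains to remove the error in \eqref{solved} at the integer points. Divide it by $(s-t)\exp(\int_t^sg_j)$; the quotient is still $O(e^{CL-K}\delta/\kappa)$. Let $\Theta^2$ be the polynomial of degree at most $L$ in each variable that takes these values on the grid $0\le\alpha,\beta\le L$. In each variable, the moduli of the Lagrange basis polynomials add up to at most $(4/\kappa)^L/L!\le(4e/(\kappa L))^L$ on our disc. Hence
\[
|\Theta^2|\le\frac{C\delta}{\kappa}\exp\Big(\frac{Cc_0\log(1/c_0)}{\kappa}-K\Big)\le C\delta,
\]
provided that $c_0$ is small enough in terms of $\theta$. With $\Theta=\Theta^1+\Theta^2$, we have proved that
\begin{equation}\label{hookfinal}
\frac{\Psi_1}{\Psi_0}=\exp\Big(\int_t^sg_j\Big)\big(1+(s-t)\Theta(s,t)\big)
\end{equation}
on the grid, where $\Theta$ is analytic and $|\Theta|\le C\delta$ for $|s|,|t|\le\theta_1/\kappa$.

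\medskip\noindent\emph{(d) General partitions.}
Define
\[
R^j_k(s;t)=\det\Big[\frac1{s_i-t_{i'}}+\Theta(s_i,t_{i'})\Big]_{i,i'=1}^k\Big/\det\Big[\frac1{s_i-t_{i'}}\Big]_{i,i'=1}^k.
\]
After multiplication by $\prod_{i,i'}(s_i-t_{i'})$, the numerator is analytic and antisymmetric in each set of variables. The denominator becomes, up to sign, the product of the two Vandermonde determinants. So $R^j_k$ is analytic and separately symmetric. Letting $s_k\to t_k$ shows that the family is supersymmetric.

Apply Giambelli's formula $\sch_\lambda=\det[\sch_{(\alpha_i|\beta_{i'})}]$ to both $A_j$ and $1^n$. We have
\[
\sch_{(\alpha|\beta)}(1^n)=\frac{\Gamma(n+s)}{\alpha!\,\beta!\,\Gamma(n+t)}\cdot\frac1{s-t}.
\]
Inserting \eqref{hookratio} and \eqref{hookfinal} and extracting row and column factors gives \eqref{factorization}.

For \eqref{Rbound}, choose a torus whose $2k$ radii lie between $(\theta+\theta_1)/(2\kappa)$ and $\theta_1/\kappa$ and differ from each other by at least $c/\kappa$. On it the Cauchy determinant has modulus at least $c\kappa^k$, and the two determinants differ by $O(\delta\kappa^{k-1})$. So $|R^j_k-1|\le C_k\delta/\kappa$ on the torus, and also inside it by the maximum principle. By Cauchy's estimate, the first derivatives of $R_k^j$ are $O(\delta)$ for $|s_i|,|t_i|<\theta/\kappa$. Since $R^j_k(t;t)=1$, this proves \eqref{Rbound}.
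\end{proof}

\begin{proof}[Proof of Lemma \ref{contourlemma}]
Encode $\lambda$ by particles at the positions $\lambda_m+1-m$, $m\ge1$, and put
\[
\Pi_\lambda(z)=\prod_{m\ge1}\frac{z-(\lambda_m+1-m)}{z-(1-m)}=\prod_{i=1}^d\frac{z-s_i}{z-t_i},
\]
where $(s_i-1\mid-t_i)_{i\le d}$ are the Frobenius coordinates. By the Murnaghan--Nakayama rule, the product of $\sch_\lambda$ with the $p$-th power sum is $\sum\pm\sch_\mu$. Here $\mu$ is obtained by moving one particle from a position $t$ to a vacant position $t+p$. The new cells have contents $t,\dots,t+p-1$, and $\Pi_\mu(z)=\Pi_\lambda(z)(z-t-p)/(z-t)$.

We claim that
\begin{equation}\label{residue}
\frac{\Pi_\lambda(z+p)}{p\,\Pi_\lambda(z)}\prod_{m=0}^{p-1}\frac1{z+m}
\end{equation}
has simple poles exactly at these positions $t$, with residues $\pm d_\mu/d_\lambda$ and the same signs. Indeed, take $n$ large and let $P(z)=\prod_{m\le n}(z-\lambda_m-1+m)$. By Weyl's dimension formula, the residue of $P(z+p)/(pP(z))$ at a particle $t$ is $\pm\sch_\mu(1^n)/\sch_\lambda(1^n)$ if $t+p$ is vacant, and zero otherwise. This function is \eqref{residue} times $\prod_{m=0}^{p-1}(n+z+m)$. The claim follows from $\sch_\lambda(1^n)=d_\lambda\prod_\square(n+\ct\square)$.

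Now evaluate \eqref{momentformula} by residues in the order $t_1,\dots,t_k$. Note that
\[
1+\frac{\ell_i\ell_{i'}}{(t_{i'}-t_i-\ell_i)(t_{i'}-t_i+\ell_{i'})}
=\frac{t_{i'}+\ell_{i'}-t_i-\ell_i}{t_{i'}+\ell_{i'}-t_i}\cdot\frac{t_{i'}-t_i}{t_{i'}-t_i-\ell_i}.
\]
Suppose that the first $i-1$ residues correspond to moves leading from $\emptyset$ to $\lambda$. Then the $t_i$-integrand is \eqref{residue} with $p=\ell_i$, times a function analytic inside $\Gamma_i$. All poles of \eqref{residue} lie in $|t|\le\ell$. So the $i$-th residue performs the next move.

After $k$ moves ending at $\lambda$, we have $\prod_i(z-t_i-\ell_i)/(z-t_i)=\Pi_\lambda(z)$. By supersymmetry, the factor $R_k$ equals $R(\lambda)$. The integral is thus the sum, over all sequences of moves, of $\pm d_\lambda R(\lambda)\prod_{\square\in\lambda}w(\ct\square)$. By \eqref{schurmean}, this is $\E\prod_i\Tr W^{\ell_i}$.
\end{proof}

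\subsection{Proof of Proposition \ref{sharp}}

\begin{proof}
The example is a supercritical spike, as in \cite{BBP05,BGN11}. Fix $M\ge2$ with $(M+2)/(M-1)<\theta$, and let all matrices be $N\times N$. Take $A_1=\operatorname{diag}(M+1,1,\dots,1)$ with $D_1=A_1^{1/2}$, and let $X_2,\dots,X_M$ be Ginibre matrices. As $N\to\infty$,
\[
\kappa\sim\frac{M+1}N,\qquad\omega\sim\frac1N,\qquad\Delta\sim\frac{M-1}N.
\]
So $(\kappa+\omega)/\Delta\to(M+2)/(M-1)<\theta$.

Put $G=X_M\cdots X_2$ and $V=G^*G/N^{M-1}$. The numbers $y_m/N^{M-1}$ are the eigenvalues of $V+MV^{1/2}e_1e_1^*V^{1/2}$. The empirical spectral distribution of $V$ converges to the Fuss--Catalan law $\mathsf m$, whose moment generating series satisfies $\mathcal M(u)=1+u\mathcal M(u)^M$; see \cite{MS17}. Its right endpoint is $b=M^M/(M-1)^{M-1}$, and
\[
\int\frac x{b-x}\,\mathsf m(dx)=\mathcal M(1/b)-1=\frac1{M-1}.
\]
We can therefore fix $y>b$ with $M\int\frac{x}{y-x}\,\mathsf m(dx)>1$.

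By Theorem \ref{subthm} applied to $G$, the three largest eigenvalues of $V$ tend to $b$ in probability. By unitary invariance, $e_1^*V(y-V)^{-1}e_1\to\int\frac{x}{y-x}\,\mathsf m(dx)$ in probability. The secular equation for a rank one perturbation now shows that $y_1/N^{M-1}>y$ with probability tending to $1$. By interlacing, $y_2/N^{M-1}$ and $y_3/N^{M-1}$ tend to $b$. Hence
\[
\frac{\log y_2-\log y_3}{\log y_1-\log y_2}\longrightarrow0
\]
in probability. This ratio is unchanged by centering and scaling, whereas $(\mathfrak a_2-\mathfrak a_3)/(\mathfrak a_1-\mathfrak a_2)$ is almost surely positive.
\end{proof}

\end{document}
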